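\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hs}{h_{\mathrm{sm}}}
\newcommand{\hl}{h_{\mathrm{lg}}}
\newcommand{\dist}{\mathrm{dist}}

\title{Lower Bounds for Minimizing Sphere Overlap by Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds are proved for methods that reduce the $\ell_p$ norm of the pairwise overlaps of $N$ spheres by moving along a path in a sublevel set. In every fixed dimension $m\ge2$, nearly equal spheres in a cube are shown to simulate general optimization problems, with control of the stationary points. Two consequences are derived for all $1\le p\le\infty$. First, there are instances in which every reachable stationary point is free of overlap, yet $2^{\Omega(N^{1/m})}$ straight steps are needed to halve the objective. Second, it is PSPACE-hard to decide whether the sphere algorithm of Uhler and Wright drives the overlap to zero or never halves it. The radii and starting points are rationals of polynomial length, and the overlaps are exponentially small. For $p=2$, versions of both results are proved for a spherical container, after $2m$ large spheres are added.
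\end{abstract}

\section{Introduction}\label{sec:intro}

A common way to pack spheres into a container is to let them intersect and then reduce the overlap by local moves. Uhler and Wright \cite{UW}, motivated by the arrangement of chromosomes in a cell nucleus, gave an algorithm of this kind that solves one convex problem per iteration. They proved that its accumulation points are stationary unless two centers coincide. Closely related methods include the convex--concave procedure \cite{LB} and the sequential linear programming method of Torquato and Jiao \cite{TJ}.

That convergence theorem gives no bound on the work needed to approach the limiting value. One might hope for such a bound when there are no spurious stationary points, or for a better method that takes a short route to the same value. We show that both hopes fail in the setting of one of the experiments in \cite[Example~3.2]{UW}, namely discs in a square started from a perturbed square lattice, provided the radii may differ by tiny amounts.

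Our results hold for $N$ spheres in a cube of any fixed dimension $m\ge2$, and for every $\ell_p$ norm of the overlaps. They concern the connected component of the starting point in a sublevel set of the objective.
\begin{itemize}
\item There are instances in which all stationary points of this component have zero overlap, but every polygonal path in it that halves the objective has $2^{\Omega(N^{1/m})}$ segments (Theorem~\ref{th:long}).
\item It is PSPACE-hard to distinguish the case in which all stationary points of the component have zero overlap from the case in which no point of it halves the objective (Theorem~\ref{th:pspace}). In particular, the limiting value of the Uhler--Wright algorithm cannot be predicted in polynomial time, by any means, unless $\mathrm{P}=\mathrm{PSPACE}$.
\end{itemize}
Both follow from simulation theorems (Theorems~\ref{th:qp} and~\ref{th:circuit}), in which a concave quadratic program, or a function given by a circuit, is encoded in the radii. Columns of the lattice hold the variables and rows hold the constraints.

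Earlier lower bounds address different questions. Global circle packing is NP-hard, by a construction with widely different radii \cite{DFL}. Motion planning is PSPACE-hard for rectangles in a rectangle \cite{HSS} and for unit discs in a polygon with holes \cite{Abr}. Such results determine which configurations can be reached by some motion. To determine what a descent method does, one must also exclude stationary points at which it could stop, and this is the main task here.

For objectives designed for the purpose, more is known. Jarre \cite{Jar}, modifying an example of Nesterov, gave a quartic with a single stationary point whose polygonal descent paths have exponentially many segments. Theorem~\ref{th:long} is modeled on that statement. PSPACE-hardness of predicting a local method is known for discrete local search \cite{PSY} and online gradient descent \cite{CRW}, and the complexity of finding an arbitrary stationary point is determined in \cite{FGHS1,FGHS2}. For overlapping spheres there is numerical evidence that the end point of steepest descent is difficult to compute \cite{BC,SCM}, but we know of no earlier hardness proof.

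Several ingredients are borrowed. The sliding rows of the square lattice are its familiar zero modes \cite{Lub}, and crossing rows and columns of squares carry Boolean values in \cite{AS,Abr}. The approximation of a parabola by tent maps is taken from \cite{Yar,BHH}, and is akin to the construction in \cite{BN}. Circuit gates are enforced by penalty terms of a quadratic program in \cite{FGHS2}.

Section~\ref{sec:prob} states the problem and defines simulation. Section~\ref{sec:grid} contains the geometric construction, and Section~\ref{sec:lower} derives the lower bounds. Section~\ref{sec:ball} treats spherical containers for $p=2$, and Section~\ref{sec:disc} discusses the limits of the results.

\subsection*{Notation}
We write $t_+=\max(t,0)$. An unmarked norm is Euclidean, $\be_s$ is the $s$th coordinate vector, and $\one$ is a vector of ones. Inequalities between vectors hold entrywise. The normal cone to a convex set $\Omega$ at $c$ is $N_\Omega(c)$. Running times refer to the binary encoding of rational data, so an accuracy $\eps$ contributes about $\log(1/\eps)$ to the input length.

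\section{Problem Description and Preliminaries}\label{sec:prob}

Fix $m\ge2$. Sphere $v$ has radius $r_v$ and center $c_v\in\Omega_v$, where $\Omega_v\subset\R^m$ is the set of positions at which it lies inside the container. For $1\le p\le\infty$, the problem is to minimize
\[
h(c):=\|\xi(c)\|_p,\qquad \xi_{vw}(c):=(r_v+r_w-\|c_v-c_w\|)_+,
\]
over $\Omega:=\prod_v\Omega_v$. Here $\xi$ has one entry for each unordered pair. We call $c$ a \emph{packing} if $h(c)=0$.

Until Section~\ref{sec:ball}, an \emph{instance} consists of the container $[0,K]^m$, rational radii for $N=K^m$ spheres indexed by $v\in\{1,\dots,K\}^m$, and a rational starting point $c^0\in\Omega$. The \emph{displacement} of sphere $v$ from its lattice position is $u_v:=c_v-(v-\frac12\one)$. For $\Lambda\ge1$, let $\cB(\Lambda)$ be the connected component of $c^0$ in
\[
\{c\in\Omega : h(c)\le\Lambda h(c^0)\}.
\]
Taking $\Lambda>1$ allows for methods that are not monotone.

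A configuration with distinct centers is \emph{stationary} if there are a subgradient $g$ of $\|\cdot\|_p$ at $\xi(c)$ and multipliers $0\le\lambda_{vw}\le g_{vw}$ such that $\lambda_{vw}=g_{vw}$ when $\xi_{vw}>0$, $\lambda_{vw}=0$ when $\|c_v-c_w\|>r_v+r_w$, and
\begin{equation}\label{eq:stat}
\sum_{w\ne v}\lambda_{vw}\frac{c_v-c_w}{\|c_v-c_w\|}\in N_{\Omega_v}(c_v)\qquad\mbox{for all } v.
\end{equation}
These are the conditions used in \cite{UW}. Since $\sum\lambda_{vw}\xi_{vw}=g^T\xi=h(c)$, the multipliers are not all zero when $h(c)>0$.

The \emph{Uhler--Wright algorithm} replaces each distance $\|c_v-c_w\|$ in $h$ by its linearization at the current iterate, and moves to any minimizer over $\Omega$ of the resulting convex function. This function majorizes $h$ and agrees with it at the current iterate. Hence the segments between successive iterates lie in $\cB(1)$. By \cite[Theorem~3.2]{UW}, the algorithm stops at a stationary point, or else each accumulation point is stationary or has two equal centers. Since $\cB(1)$ is compact, we obtain the following.

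\begin{lemma}\label{lem:alg}
If the centers are distinct throughout $\cB(1)$, and every stationary point in $\cB(1)$ is a packing, then the objective values of the Uhler--Wright algorithm reach or converge to zero.
\end{lemma}

Let $f$ be a $C^1$ function on a polytope $P\subset\R^k$. A point $x\in P$ is \emph{$\eps$-stationary} if $\nabla f(x)^T(x'-x)\ge-\eps$ for all $x'\in P$. This notion is invariant under affine changes of variables.

\begin{definition}\label{def:sim}
An instance \emph{simulates} $(P,f,x^0)$ with accuracy $\eps$ if there is an affine map $X:\Omega\to\R^k$ with the following property. For each $p\in[1,\infty]$ there are a positive number $\kappa\ge h(c^0)$ and a continuous map $\hat x:\cC\to P$, where $\cC$ is the component of $c^0$ in $\{h\le\kappa\}$, such that for all $c\in\cC$:
\begin{itemize}
\item[(S0)] $|2r_v-1|\le\eps$ and $\|u_v\|_\infty\le\eps$ for all $v$;
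\item[(S1)] $\|\hat x(c)-X(c)\|_\infty\le\eps$ and $\|\hat x(c^0)-x^0\|_\infty\le\eps$;
\item[(S2)] $f(\hat x(c))\le h(c)/\kappa+\eps$ and $|h(c^0)/\kappa-f(x^0)|\le\eps$;
\item[(S3)] if $c$ is stationary and $h(c)>0$, then $\hat x(c)$ is $\eps$-stationary and $f(\hat x(c))\ge-\eps$.
\end{itemize}
\end{definition}

We will often use the following identity. If $f(x)=\ell(x)-\sum_{j\in\mathcal J}x_j^2$ with $\ell$ affine, then
\begin{equation}\label{eq:quad}
\nabla f(x)^T(x'-x)=f(x')-f(x)+\sum_{j\in\mathcal J}(x'_j-x_j)^2 .
\end{equation}

\section{Perturbed Cubic Packings}\label{sec:grid}

A column of spheres that is shorter than the container by $\delta$ can slide through that distance. In doing so it bends the rows that it crosses, and each row gains room equal to the square of the offset. A row that is too long by an amount of order $\delta^2$ therefore imposes a concave quadratic inequality on the positions of the columns. We now make this precise, both for the overlaps and for the multipliers.

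\subsection{Formulation}

Let $M\ge d$, and suppose we are given rational functions
\[
g_i(y)=\beta_i-\|y+a_i\|^2,\qquad y\in\R^d,\quad i=1,\dots,M,
\]
meaning that $\beta_i$ and $a_i=(a_{i1},\dots,a_{id})$ are rational. Every affine function minus $\|y\|^2$ can be written in this form. Set $K:=2M+3$ and $A:=K+\max|a_{ij}|+\max|\beta_i|$. In this section and Section~\ref{sec:ball}, $O(t)$ denotes a quantity bounded in absolute value by $A^{C}t$, with $C$ depending only on $m$. We fix a rational $0<\delta\le A^{-C'}$, where $C'$ is sufficiently large in terms of $m$.

A \emph{line} is a set of $K$ indices that differ in only one coordinate. Abbreviate the index $(j,i,1,\dots,1)$ to $(j,i)$. For $i\le M$, the line $\{(\cdot,2i)\}$ is the $i$th \emph{working row}. For $j\le d$, the line $\{(2j,\cdot)\}$ is the $j$th \emph{sliding column}.

Put $a_{i,d+1}:=-\sum_{j\le d}a_{ij}$ and $a_{0j}=a_{M+1,j}:=0$. Let $\chi(1)=1$, $\chi(2)=-1$, and $\chi=0$ otherwise. Define
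\[
\alpha_v:=\begin{cases}
(a_{ij}-a_{i-1,j})\prod_{s=3}^m\chi(v_s)&\mbox{if }(v_1,v_2)=(2j,2i-1),\ j\le d+1,\ i\le M+1,\\
-1&\mbox{if }v=(2j,K),\ j\le d,\\
0&\mbox{otherwise.}
\end{cases}
\]
The values in the first case sum to zero along every line. Let $\bar\gamma_i:=\beta_i+a_{i,d+1}^2$. Put $\gamma_v:=\bar\gamma_i/K$ on the $i$th working row, and $\gamma_v:=-1-\sum_i|\bar\gamma_i|$ off the working rows. The radii are given by
\[
2r_v:=1+\delta\alpha_v+\delta^2\gamma_v .
\]
The \emph{slack} of a line is $K$ minus the sum of its diameters. All slacks are $O(\delta)$, and the definitions give the following.
\begin{itemize}
\item[(a)] Working row $i$ has slack $-\delta^2\bar\gamma_i$. Every other line has slack at least $\delta^2$.
\item[(b)] A sliding column has slack $\delta+O(\delta^2)$. Every other line that meets a working row has slack $O(\delta^2)$.
\end{itemize}

Each line has $K+1$ \emph{links}: $K-1$ inner links between consecutive spheres, and two links between an end sphere and a wall. For the inner link $e$ from $v$ to $w=v+\be_s$, define the axial gap and the signed overlap by
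\[
G_e:=(c_w-c_v)_s-r_v-r_w,\qquad o_e:=r_v+r_w-\|c_w-c_v\|.
\]
Let $\Delta_e$ be the component of $c_w-c_v$ orthogonal to $\be_s$, and let $n_e$ be the unit vector along $c_w-c_v$. For a wall link, $G_e$ is the signed distance from the sphere to the wall, and $o_e:=-G_e$, $\Delta_e:=0$, $n_e:=\be_s$.

We always have $o_e\le-G_e$. If $U:=\max_v\|u_v\|_\infty\le\delta^{2/3}$, then contacts occur only along links, and
\begin{equation}\label{eq:taylor}
o_e=-G_e-\tfrac12\|\Delta_e\|^2+O(U^3),\qquad n_e=\be_s+\Delta_e+O(U^2).
\end{equation}
The gaps on a line sum to its slack. Summing over the links and spheres that precede $v$ on its line in direction $s$, we get
\begin{equation}\label{eq:pos}
(u_v)_s=\sum_{e<v}G_e+\delta\Big(\sum_{w<v}\alpha_w+\tfrac12\alpha_v\Big)+O(\delta^2).
\end{equation}
Finally, we record the position of sliding column $j$ at working row $i$ by
\[
Y_{ij}(c):=\delta^{-1}(u_{(2j,2i)})_2-a_{ij}.
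\]
This defines affine maps $Y_1,\dots,Y_M$ with values in $\R^d$. We add $Y_0:=0$ and $Y_{M+1}:=\one$.

\subsection{Technical Results}

Let $\cN$ be the set of $c\in\Omega$ with $U\le\delta^{2/3}$ and $\|\xi(c)\|_\infty\le2\delta^2$. The first lemma shows that the spheres cannot leave the lattice while the overlaps stay small.

\begin{lemma}\label{lem:geom}
On $\cN$ we have $U=O(\delta)$, so $\cN$ is both open and closed in $\{c\in\Omega:\|\xi(c)\|_\infty\le2\delta^2\}$. Moreover, $Y_{i+1}\ge Y_i-O(\delta)$ for $0\le i\le M$, and
\begin{equation}\label{eq:row}
\sum_{e\in\mathrm{row}\,i}o_e=\delta^2g_i(Y_i)+O(\delta^3)
\end{equation}
for each working row $i$.
\end{lemma}

\begin{proof}
Since $o_e\le2\delta^2$, \eqref{eq:taylor} gives $G_e\ge-O(\delta^{4/3})$. The gaps on a line sum to $O(\delta)$, so each is $O(\delta)$, and \eqref{eq:pos} gives $U=O(\delta)<\delta^{2/3}$. This proves the first claim.

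A second use of \eqref{eq:taylor} gives $G_e\ge-O(\delta^2)$. The working rows cut the links of sliding column $j$ into segments, numbered $0,\dots,M$ from the bottom. The values $\alpha_w$ below $(2j,2i)$ sum to $a_{ij}$, and $\alpha$ vanishes on working rows. By \eqref{eq:pos} and (b),
\begin{equation}\label{eq:seg}
Y_{i+1,j}-Y_{ij}=\delta^{-1}\sum_{e\in\mathrm{segment}\,i}G_e+O(\delta),\qquad 0\le i\le M.
\end{equation}
The second claim follows.

On any other line that crosses working row $i$, (b) forces $G_e=O(\delta^2)$. By \eqref{eq:pos}, the displacements orthogonal to this row are therefore, up to $O(\delta^2)$, equal to $\delta(Y_{ij}+a_{ij})\be_2$ at position $2j\le 2d$, to $\delta a_{i,d+1}\be_2$ at position $2d+2$, and to zero elsewhere. Each of these even positions has two neighbors in the row. Hence
\begin{equation}\label{eq:bend}
\tfrac12\sum_{e\in\mathrm{row}\,i}\|\Delta_e\|^2=\delta^2\big(\|Y_i+a_i\|^2+a_{i,d+1}^2\big)+O(\delta^3).
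\end{equation}
Summing \eqref{eq:taylor} over the row and using (a) gives \eqref{eq:row}.
\end{proof}

The next lemma turns a balance of contact forces into a first-order condition for the functions $g_i$.

\begin{lemma}\label{lem:force}
Let $c\in\cN$ be stationary with $h(c)>0$. There is $\mu\in[0,1]^M$ with $\max_i\mu_i\ge\frac12$ such that $g_i(Y_i)\ge-O(\delta)$ whenever $\mu_i>0$, and
\begin{equation}\label{eq:vi}
\sum_{i=1}^M\mu_i\nabla g_i(Y_i)^T(y-Y_i)\ge-O(\delta)\qquad\mbox{for all }y\in[0,1]^d.
\end{equation}
\end{lemma}

\begin{proof}
Expand the normal vectors in \eqref{eq:stat} in terms of the wall normals. We obtain a force $\lambda_e\ge0$ on every link, vanishing if $o_e<0$, such that at each sphere
\begin{equation}\label{eq:bal}
\sum_{s=1}^m\big(\lambda_{e_s^-}n_{e_s^-}-\lambda_{e_s^+}n_{e_s^+}\big)=0.
\end{equation}
Here $e_s^-$ and $e_s^+$ are the links before and after the sphere in direction $s$. The forces are not all zero, so we scale them to have maximum $1$.

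By \eqref{eq:taylor} and \eqref{eq:bal}, forces on the same line differ by $O(\delta)$. A line other than a working row has positive slack, so one of its links has $o_e<0$. All its forces are therefore $O(\delta)$. Let $\mu_i$ be the least force on working row $i$. Then all forces on that row are $\mu_i+O(\delta)$, and $\max_i\mu_i\ge1-O(\delta)$. If $\mu_i>0$, then $o_e\ge0$ along the whole row, and \eqref{eq:row} gives $g_i(Y_i)\ge-O(\delta)$.

Now take the second coordinate of \eqref{eq:bal} at a sphere of sliding column $j$. A crossing line that is not a working row has forces $O(\delta)$ and slopes $O(\delta)$, so it contributes $O(\delta^2)$. Working row $i$ contributes
\[
2\delta\mu_i(Y_{ij}+a_{ij})+O(\delta^2)=-\delta\mu_i\,\partial_jg_i(Y_i)+O(\delta^2).
\]
Let $\delta\nu_{ij}$ be the least force on segment $i$ of the column. The forces on a segment differ by $O(\delta^2)$. Thus the vectors $\nu_i\in\R^d$ satisfy $0\le\nu_i=O(1)$ and
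\[
\nu_{i-1}-\nu_i=\mu_i\nabla g_i(Y_i)+O(\delta),\qquad 1\le i\le M.
\]
If $\nu_{ij}>0$, all gaps on the segment are nonpositive, so $Y_{i+1,j}-Y_{ij}\le O(\delta)$ by \eqref{eq:seg}. Summation by parts shows that the left side of \eqref{eq:vi} equals
\[
\nu_0^Ty+\nu_M^T(\one-y)-\sum_{i=0}^M\nu_i^T(Y_{i+1}-Y_i)+O(\delta),
\]
which is at least $-O(\delta)$.
\end{proof}

We also need starting points.

\begin{lemma}\label{lem:start}
Given a rational $y\in[0,1]^d$, one can compute in polynomial time a rational $c\in\Omega$ with $U=O(\delta)$ and $Y_i=y+O(\delta)$ for $1\le i\le M$, such that
\[
o_e=\frac{\delta^2g_i(y)}{K-1}+O(\delta^3)
\]
on the inner links of working row $i$, and $o_e\le0$ on all other links.
\end{lemma}

\begin{proof}
A configuration is specified by choosing, independently on each line, gaps that sum to its slack. On sliding column $j$, give the first link the gap $\delta y_j$ and the last link the rest of the slack. The rest is nonnegative, because this slack exceeds $\delta$. On every other line except the working rows, give all the slack to the last link. On these lines $o_e\le-G_e\le0$.

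These choices determine $Y_i=y+O(\delta)$ and the vectors $\Delta_e$ on the working rows, and \eqref{eq:bend} holds as before. On working row $i$, give the wall links gap zero and the inner links the gaps $-\frac12\|\Delta_e\|^2-\theta_i$, with $\theta_i$ fixed by the slack. Then $(K-1)\theta_i=\delta^2g_i(y)+O(\delta^3)$ by \eqref{eq:bend}. Finally, $U=O(\delta)$ by \eqref{eq:pos}, and $o_e=\theta_i+O(\delta^3)$ by \eqref{eq:taylor}.
\end{proof}

\subsection{Concave Quadratic Programs}

Since spheres can only push, a column need not have the same position at every row. We remedy this by pairing each variable with its complement.

\begin{theorem}\label{th:qp}
Let $P=\{x\in[0,1]^k:\phi_l(x)\le0,\ l=1,\dots,q\}$ and $f(x)=\ell(x)-\sum_{j\in\mathcal J}x_j^2$, where $\phi_l$ and $\ell$ are affine with rational coefficients. Let $x^0\in P$ and $\eps>0$ be rational, with $0<f(x^0)\le\frac12$. One can compute in polynomial time an instance with $K=4k+2q+5$ that simulates $(P,f,x^0)$ with accuracy $\eps$.
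\end{theorem}

\begin{proof}
We may assume $\eps<f(x^0)$. We may also assume $\mathcal J=\{1,\dots,k\}$. To see this, choose $0<\omega<1$ with $4k\omega^2\le\eps$, use $\omega x_j$ as the variable for each $j\notin\mathcal J$, and subtract its square from $f$. This changes $f(x)$ and $\nabla f(x)^T(x'-x)$ by at most $\eps/2$ on $P$, so it suffices to simulate the new problem with accuracy $\omega\eps/2$.

Take $d=2k$ and $M=2k+q+1$, write $y=(x,\bar x)$, and let $*$ denote the index $k+q+1$. Set
\[
g_*(y):=f(x)+f(\one-\bar x),\qquad g_i(y):=W\psi_i(y)-(3k+2)-\|y\|^2\quad(i\ne *),
\]
where, for $1\le j\le k$ and $1\le l\le q$,
\[
\psi_j:=1-x_j-\bar x_j,\qquad\psi_{k+l}:=\phi_l(x),\qquad\psi_{*+j}:=x_j+\bar x_j-1.
\]
All these functions have the required form. Below, $C$ denotes bounds that are independent of $W$ and $\delta$ and at most exponential in a polynomial of the input length. We choose $W$ so large that each $C/W$ is less than $\eps$. We then choose $\delta$ so small that each $O(\delta)$ is at most $1/W$. Both numbers have polynomial length.

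Let $c\in\cN$. By \eqref{eq:row}, $g_i(Y_i)\le2K+3$, so $\psi_i(Y_i)\le C/W$ for $i\ne*$. The sum of coordinates $j$ and $k+j$ is thus at least $1-C/W$ in $Y_j$ and at most $1+C/W$ in $Y_{*+j}$. Both coordinates are nondecreasing in $i$ up to $O(\delta)$, so each varies by at most $C/W$ over $j\le i\le *+j$. In particular, $Y_{k+1},\dots,Y_*$ are all within $C/W$ of $(X,\one-X)$, where $X=X(c)$ consists of the first $k$ coordinates of $Y_*$.

It follows that $X$ violates the inequalities defining $P$ by at most $C/W$. Hoffman's bound states that the distance to a nonempty rational polyhedron is at most $C$ times the largest violation; see \cite[Theorem~10.5]{Sch}. Let $\hat x=\hat x(c)$ be the point of $P$ nearest to $X(c)$. This map is continuous, and
\begin{equation}\label{eq:near}
\|Y_*-(\hat x,\one-\hat x)\|\le C/W.
\end{equation}

Let $\kappa:=2\delta^2(K-1)^{1/p-1}$, and obtain $c^0$ from Lemma~\ref{lem:start} with $y=(x^0,\one-x^0)$. Only the inner links of row $*$ overlap at $c^0$, and $h(c^0)=\kappa(f(x^0)+O(\delta))\le\kappa$. Thus $c^0\in\cN$. Since $h\le\kappa$ implies $\|\xi\|_\infty\le2\delta^2$, Lemma~\ref{lem:geom} gives $\cC\subset\cN$. Properties (S0) and (S1) follow. H\"older's inequality on the inner links of row $*$, with \eqref{eq:row} and \eqref{eq:near}, gives
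\[
h(c)\ge(K-1)^{1/p-1}\sum_{e\in\mathrm{row}\,*}o_e\ge\kappa\,(f(\hat x)-C/W),
\]
which completes (S2).

For (S3), take $\mu$ from Lemma~\ref{lem:force}, and let $y=(x',\one-x')$ with $x'\in P$. If $i\ne*$ and $\mu_i>0$, then \eqref{eq:quad} gives
\[
\nabla g_i(Y_i)^T(y-Y_i)=g_i(y)-g_i(Y_i)+\|y-Y_i\|^2\le-(3k+2)+1+3k=-1.
\]
Hence \eqref{eq:vi} and \eqref{eq:near} yield
\[
\sum_{i\ne*}\mu_i\le2\mu_*\nabla f(\hat x)^T(x'-\hat x)+C/W.
\]
The choice $x'=\hat x$ shows that $\mu_i<\frac12$ for $i\ne*$, so $\mu_*\ge\frac12$. For general $x'$ we then get $\nabla f(\hat x)^T(x'-\hat x)\ge-C/W$. Finally, $\mu_*>0$ implies $g_*(Y_*)\ge-O(\delta)$, so $f(\hat x)\ge-C/W$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

It remains to choose the problems to be simulated. Let $T(t):=\min(2t,2-2t)$ be the tent map, and define
\[
\Pi_L:=\{t\in[0,1]^{L+1}:t_l\le T(t_{l-1}),\ 1\le l\le L\},\qquad\sigma(t):=t_0-\sum_{l=1}^L4^{-l}t_l.
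\]
The polytope $\Pi_L$ is cut out of the cube by $2L$ inequalities. The \emph{orbit} of $t_0$ is the point with $t_l=T(t_{l-1})$ for all $l$. The next lemma is a quantitative form of the approximation used in \cite{Yar,BHH}.

\begin{lemma}\label{lem:tent}
For $t\in\Pi_L$ we have $\sigma(t)-t_0^2\ge\sum_{l=1}^L4^{-l}(T(t_{l-1})-t_l)^2$. For an orbit we have $\sigma(t)-t_0^2\le4^{-L-1}$.
\end{lemma}

\begin{proof}
Write $T_l=T(t_{l-1})$. Since $4t_{l-1}(1-t_{l-1})=2T_l-T_l^2$,
\[
4t_{l-1}(1-t_{l-1})-t_l-t_l(1-t_l)=(T_l-t_l)(2-T_l-t_l).
\]
Multiplying by $4^{-l}$ and summing gives
\[
\sigma(t)-t_0^2=4^{-L}t_L(1-t_L)+\sum_{l=1}^L4^{-l}(T_l-t_l)(2-T_l-t_l).
\]
Both claims follow, because $2-T_l-t_l\ge T_l-t_l\ge0$.
\end{proof}

\subsection{Number of Steps}

Our first example has no spurious stationary point within reach, but one sphere must move up and down exponentially often.

\begin{theorem}\label{th:long}
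For every $n\ge1$ one can compute, in time polynomial in $n$, an instance with $K=32n+145$ and all diameters within $2^{-n}$ of $1$, such that for every $p\in[1,\infty]$ we have $h(c^0)>0$ and the following hold.
\begin{itemize}
\item[(i)] The centers are distinct throughout $\cB(2^n)$, and every stationary point in $\cB(2^n)$ is a packing.
\item[(ii)] If a path in $\cB(2^n)$ joins $c^0$ to a point with $h\le h(c^0)/2$ and consists of $S$ polynomial arcs of degree at most $D$, then $SD\ge2^n$.
\end{itemize}
In particular, the Uhler--Wright algorithm drives $h$ to zero, but needs at least $2^n$ iterations to halve it.
\end{theorem}

\begin{proof}
Set $L=4n+17$, $\eta=2^{1-L}$, and $\eps=4^{-L}=\eta^2/4$. Apply Theorem~\ref{th:qp} to $P=\Pi_L$ and $x^0=(1,0,\dots,0)$, with
\[
f(t):=E(t)+\eta(2t_0-1),\qquad E(t):=\sigma(t)-t_0^2\ge0.
\]
Since $f(x^0)=\eta$, (S2) gives $h(c^0)>0$ and $\cB(2^n)\subset\cC$. The centers are distinct by (S0).

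(i) By (S3), it suffices to show that every $\eps$-stationary $t$ has $f(t)<-\eps$. For $0\le s\le t_0$, apply \eqref{eq:quad} with the orbit of $t_0-s$ as the second point. By Lemma~\ref{lem:tent},
\[
-\eps\le\eps-E(t)-2\eta s+s^2.
\]
This is false for $s=\eta$, so $t_0<\eta$. For $s=0$ it gives $E(t)\le2\eps$. Therefore $f(t)\le2\eps+2\eta^2-\eta<-\eps$.

(ii) Let $t=\hat x(c)$ with $c\in\cB(2^n)$. By (S2), $E(t)\le2^n(\eta+\eps)+\eps+\eta\le3\cdot2^n\eta$. Lemma~\ref{lem:tent} gives $|t_l-T(t_{l-1})|\le2^l\sqrt{E(t)}$. Put $b=n+3$. Since $T$ is $2$-Lipschitz and $b^2\le2^{b+1}$, the $b$th iterate of $T$ satisfies
\[
|t_b-T^b(t_0)|\le b\,2^b\sqrt{3\cdot2^n\eta}\le\tfrac14.
\]

Along the path, $t_0$ varies continuously. It starts at a value at least $1-\eps$ by (S1), and ends at a value at most $\frac34+\eta$ by (S2). It therefore passes, in decreasing order, through the $2^{n+1}-1$ multiples of $2^{-b}$ in $(\frac34,1)$. At these values $T^b$ alternates between $0$ and $1$. By (S1), the affine function $X_b(c)-\frac12$ alternates in sign at the corresponding points of the path, with absolute value at least $\frac14-\eps$. An arc of degree at most $D$ contains at most $D+1$ of these points. Hence $2SD\ge S(D+1)\ge2^{n+1}-1$, which gives (ii).

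The last statement follows from Lemma~\ref{lem:alg} and the case $D=1$.
\end{proof}

\subsection{Circuits}

We next pass from concave quadratics to general objectives. A \emph{circuit} with input $z\in[0,1]^k$ is a sequence of assignments
\[
w_i=\ell_i(z,s_1,\dots,s_{i-1}),\qquad s_i=(w_i)_+^2,\qquad i=1,\dots,I,
\]
with output $F(z)=\ell_0(z,s_1,\dots,s_I)$, where the $\ell_i$ are affine with rational coefficients. Its description includes a bound on all $|w_i|$ that is valid for every input. Circuits can form squares, since $w^2=(w)_+^2+(-w)_+^2$, and hence products.

\begin{theorem}\label{th:circuit}
Given a circuit for $F$, a rational $z^0\in[0,1]^k$ with $0<F(z^0)\le\frac12$, and a rational $\eps>0$, one can compute in polynomial time an instance that simulates $([0,1]^k,F,z^0)$ with accuracy $\eps$.
\end{theorem}

\begin{proof}
The gates are homogeneous, so after rescaling we may assume that the exact values $w_i(z)$ lie in $[-\frac14,\frac14]$. Let $P$ be the polytope of tuples $x$ consisting of $z\in[0,1]^k$, numbers $w_i\in[-\frac12,\frac12]$, and points $t^i,\bar t^i\in\Pi_L$, subject to
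\[
t_0^i-\bar t_0^i=w_i=\ell_i\big(z,\sigma(t^1),\dots,\sigma(t^{i-1})\big).
\]
Using $w_i+\frac12$ as a coordinate places $P$ in a unit cube. Define
\[
E(x):=\sum_i\big(\sigma(t^i)+\sigma(\bar t^i)-w_i^2\big),\qquad\tilde F(x):=\ell_0\big(z,\sigma(t^1),\dots,\sigma(t^I)\big).
\]
Lemma~\ref{lem:tent} gives $\sigma(t^i)\ge(w_i)_+^2$ and $\sigma(\bar t^i)\ge(-w_i)_+^2$. Hence $0\le\sigma(t^i)-(w_i)_+^2\le E(x)$, so $x$ describes an evaluation of the circuit with error at most $E(x)$ at each gate.

On $[-\frac12,\frac12]$ the gate function and its derivative are $2$-Lipschitz. Induction over the gates therefore gives an integer $C\ge1$, computable in polynomial time and independent of $L$, such that $|F|\le C$, the maps $w(\cdot)$ and $\nabla F$ are $C$-Lipschitz, and
\[
\|w-w(z)\|\le CE(x),\qquad|\tilde F(x)-F(z)|\le CE(x).
\]
Put $\theta:=I\,4^{-L}$. A polynomial value of $L$ makes $\theta$ as small as the estimates below require.

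Every input $z$ has a lift $x(z)\in P$ with $E(x(z))\le\theta$. To build it, process the gates in order, taking $t^i$ and $\bar t^i$ to be the orbits of $(w_i)_+$ and $(-w_i)_+$. The same error bound keeps $|w_i|\le\frac14+C\theta\le\frac12$ at each stage.

Let $\rho:=1/(48C^3)$ and $f:=E+\rho\tilde F$. Then
\begin{equation}\label{eq:sand}
\tfrac12E(x)\le f(x)-\rho F(z)\le\tfrac32E(x).
\end{equation}
Apply Theorem~\ref{th:qp} to $(P,f,x(z^0))$ with accuracy $\theta$. Replace $\kappa$ by $\rho\kappa$, which still exceeds $h(c^0)$, and keep only the $z$-coordinates of $X$ and $\hat x$. By \eqref{eq:sand}, properties (S0)--(S2) hold for $F$ with accuracy $3\theta/\rho$.

For (S3), let $c$ be a stationary point of the new component with $h(c)>0$. Its image $x\in P$ is $\theta$-stationary, and $-\theta\le f(x)\le\rho+\theta\le2\rho$. By \eqref{eq:sand}, $E:=E(x)\le6\rho C=1/(8C^2)$. For any input $z'$, applying \eqref{eq:quad} to $x$ and $x(z')$ gives
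\begin{equation}\label{eq:test}
-\theta\le\rho\big(F(z')-F(z)\big)+\tfrac32\theta-\tfrac12E+C^2\big(\|z'-z\|+E+\theta\big)^2.
\end{equation}
For $z'=z$ the last term is at most $2C^2E^2+2C^2\theta^2\le E/4+\theta/2$. Thus $E\le12\theta$, and \eqref{eq:sand} gives $F(z)\ge-19\theta/\rho$. Now take $z'=z+\sqrt\theta\,(z''-z)$ in \eqref{eq:test}, with $z''\in[0,1]^k$. Since $\nabla F$ is $C$-Lipschitz, we obtain
\[
\nabla F(z)^T(z''-z)\ge-200\,C^2k\sqrt\theta/\rho.
\]
This proves (S3) when $\theta$ is small enough.
\end{proof}

\subsection{Predicting the Limit}

For the hardness result we build a function whose descent runs a computation. It has a clock variable, which the objective pushes forward, and two registers, which take turns holding the current state.

\begin{theorem}\label{th:pspace}
Fix a language in $\mathrm{PSPACE}$. From a word of length $n$ one can compute in polynomial time an instance, with all diameters within $2^{-n}$ of $1$, such that for every $p\in[1,\infty]$ we have $h(c^0)>0$, the centers are distinct throughout $\cB(2^n)$, and the following hold.
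\begin{itemize}
\item[(i)] If the word is in the language, every stationary point in $\cB(2^n)$ is a packing.
\item[(ii)] Otherwise, $h>h(c^0)/2$ throughout $\cB(2^n)$.
\end{itemize}
In particular, it is $\mathrm{PSPACE}$-hard to decide whether the Uhler--Wright algorithm drives $h$ to zero or never halves it.
\end{theorem}

\begin{proof}
Encode the configurations of a polynomial-space machine as bit strings whose first bit marks rejection, and let halting configurations repeat. This gives $b^0\in\{0,1\}^k$ and a Boolean circuit $\Phi:\{0,1\}^k\to\{0,1\}^k$ of NAND gates, such that the word is rejected exactly when some iterate $\Phi^j(b^0)$ has first bit $1$. The first such $j$, if there is one, is less than $2^k$.

\emph{The function.} Let
\[
R(t):=8\big[(t-\tfrac14)_+^2-2(t-\tfrac12)_+^2+(t-\tfrac34)_+^2\big].
\]
This function is nondecreasing, equals $0$ for $t\le\frac14$, and equals $1$ for $t\ge\frac34$. Extend $\Phi$ to a map of $[0,1]^k$ into itself by applying $R$ to each input and evaluating NAND as $1-st$. Then $\Phi(x)=\Phi(b)$ whenever $b$ is Boolean and $\|x-b\|_\infty\le\frac14$. For $x,y\in[0,1]^k$ set
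\begin{align*}
Q(x)&:=\sum_ix_i(1-x_i),\\
J(x,y)&:=Q(x)+R(x_1)+\sum_i\big[\Phi_i(x)(1-y_i)+(1-\Phi_i(x))y_i\big].
\end{align*}
Each bracket is at least $\min(y_i,1-y_i)$, so $J(x,y)\ge\max(Q(x),Q(y))$. Let $\Theta:=2^{k+2}$ and $\eta:=2^{-n}/40$. For $0\le\tau\le2\Theta+\frac12$, define
\begin{align*}
V(\tau,x,y)&:=(\cos\pi\tau)_+^2\,Q(x)+(\sin\pi\tau)_+^2\,J(x,y)\\
&\qquad+(-\cos\pi\tau)_+^2\,Q(y)+(-\sin\pi\tau)_+^2\,J(y,x),\\
F(\tau,x,y)&:=V(\tau,x,y)+\eta(1-\tau/\Theta).
\end{align*}
Increasing $\tau$ by $1$ exchanges the roles of $x$ and $y$ in $V$. At $z^0:=(0,b^0,0)$ we have $F=\eta$.

Apart from the sine and cosine, $F$ is computed by a circuit. Replace them by the imaginary and real parts of $(1+\mathrm{i}\varpi\tau/2^l)^{2^l}$, where $\varpi$ is a rational within $2^{-l}$ of $\pi$. This takes $l$ complex squarings. For $2^l\ge64\Theta^2$ all intermediate powers have modulus at most $2$, and the error in value and derivative is at most a constant times $\Theta^22^{-l}$. The functions $Q$ and $J$ and their gradients have bounds of polynomial length. So a polynomial $l$ approximates $F$ and $\nabla F$ to any accuracy of polynomial length, leaving $F(z^0)$ unchanged. After rescaling $\tau$, Theorem~\ref{th:circuit} gives an instance that simulates $F$ from $z^0$ with accuracy
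\[
\eps:=\frac{\eta^2}{400\,k\,\Theta^2}.
\]
By (S2), $h(c^0)>0$ and $\cB(2^n)\subset\cC$. The centers are distinct by (S0). The image $Z:=\hat x(\cB(2^n))$ is connected, and on it
\[
V\le F+2\eta\le2^n(\eta+\eps)+\eps+2\eta\le\tfrac18.
\]

\emph{An invariant.} For an integer $j$, call $x$ the active register if $j$ is even, and $y$ if $j$ is odd. Give a point of $Z$ the \emph{label} $(j,b)$ if $|\tau-j|\le\frac12$ and the active register is within $\frac14$ of $b\in\{0,1\}^k$ in the maximum norm. For $|\tau-j|\le\frac12$, the value of $Q$ at the active register is at most $V\le\frac18$. That register is therefore at distance strictly less than $\frac14$ from a Boolean vector, and every point of $Z$ has a label.

A point has two labels $(j,b)$ and $(j+1,b')$ only if $\tau=j+\frac12$. Taking $j$ even, by symmetry, we then have
\[
\tfrac18\ge V=Q(x)+b_1+\|y-\Phi(b)\|_1,
\]
so $b_1=0$ and $b'=\Phi(b)$.

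Say that $(j,b)$ has successor $(j+1,\Phi(b))$ if $b_1=0$, and has no successor otherwise. The \emph{fate} of a label is the last term in its sequence of successors, or $\infty$ if the sequence does not end. We have shown that two labels of the same point have the same fate. Only finitely many labels occur, and each occupies a relatively closed subset of $Z$. Since $Z$ is connected, all of them have the same fate. By (S1), one of them is $(0,b^0)$.

\emph{Proof of} (ii). The common fate is $(j^*,b)$ with $j^*<2^k$, so every label has $j\le j^*$. Thus $\tau\le\Theta/4$ and $F\ge3\eta/4$ on $Z$. By (S2),
\[
h/\kappa\ge3\eta/4-\eps>(\eta+\eps)/2\ge h(c^0)/(2\kappa).
\]

\emph{Proof of} (i). The common fate is $\infty$, so every label has $b_1=0$. By (S3), it suffices to rule out an $\eps$-stationary point $(\tau,x,y)\in Z$ with $F\ge-\eps$. By symmetry, assume that $\tau\in[j,j+1)$ with $j$ even. We claim that
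\begin{equation}\label{eq:clock}
\tau\le2\Theta\qquad\mbox{and}\qquad\partial_\tau V\le\eta/(2\Theta).
\end{equation}

If $\tau>j+\frac12$, the first inequality follows from the range of $\tau$. The second holds because $\partial_\tau V=\pi\sin(2\pi\tau)\,(J(x,y)-Q(y))\le0$.

If $\tau\le j+\frac12$, let $(j,b)$ be the label. For times in $[j,j+\frac12]$ and first register near $x$, we have
\[
V=Q(x)+\sin^2(\pi\tau)\,\|y-\Phi(b)\|_1.
\]
Put $\zeta_i=|x_i-b_i|<\frac14$. The derivative of $F$ along the vector from $(\tau,x,y)$ to $(\tau,b,\Phi(b))$ is
\[
-\sum_i\zeta_i(1-2\zeta_i)-\sin^2(\pi\tau)\,\|y-\Phi(b)\|_1\le-V/2.
\]
Hence $V\le2\eps$. Now $F\ge-\eps$ gives $\tau\le\Theta(1+3\eps/\eta)\le2\Theta$. Also,
\[
\partial_\tau V\le2\pi\sin(\pi\tau)\,\|y-\Phi(b)\|_1\le2\pi\sqrt{kV}\le\eta/(2\Theta).
\]

This proves \eqref{eq:clock}. The point $(\tau+\frac12,x,y)$ is therefore in the domain, and the derivative of $F$ along the vector leading to it is at most $-\eta/(4\Theta)<-\eps$. This contradicts $\eps$-stationarity and proves (i). The last statement follows from Lemma~\ref{lem:alg}.
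\end{proof}

\section{Spherical Containers}\label{sec:ball}

The containers in the application of \cite{UW} are balls and ellipsoids. For $p=2$, the fact that spheres may intersect lets us build a cube inside a ball. We use $2m$ large spheres, which press one another against the container and leave a nearly cubical cavity at its center. Write $h^2=\hl^2+\hs^2$, where $\hl$ is the Euclidean norm of the overlaps between two large spheres, and $\hs$ is that of all other overlaps.

\begin{theorem}\label{th:ball}
Let $p=2$. The instances of Theorems~\ref{th:long} and~\ref{th:pspace} can be modified in polynomial time, by adding $2m$ congruent spheres, replacing the cube by a ball, and adjusting $c^0$, so that $\hs(c^0)>0$, the centers are distinct throughout $\cB(1)$, and the following hold.
\begin{itemize}
\item[(i)] For Theorem~\ref{th:long}: every stationary point in $\cB(1)$ has $\hs=0$. A path in $\cB(1)$ from $c^0$ to a point with $\hs\le\hs(c^0)/2$, consisting of $S$ polynomial arcs of degree at most $D$, has $SD\ge2^{n-1}$.
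\item[(ii)] For Theorem~\ref{th:pspace}: if the word is in the language, every stationary point in $\cB(1)$ has $\hs=0$. Otherwise, $\hs>\hs(c^0)/2$ throughout $\cB(1)$.
\end{itemize}
\end{theorem}

\begin{proof}
Translate the cube to $[-K/2,K/2]^m$ and put $a:=\delta^{-4}$. The large spheres have radius $a-K/2$. The container is the ball of radius $2a-K/2$ about the origin. The large centers are thus $aq_{\pm s}$ with $\|q_{\pm s}\|\le1$, for $s=1,\dots,m$. They start at $q_{\pm s}=\pm\be_s$, where the large spheres touch the facets of the cube from outside. The small spheres start as in Lemma~\ref{lem:start}, except that the gaps $-\frac12\|\Delta_e\|^2-\theta_i$ are used on all $K+1$ links of each working row.

Let $\cO$ be the set of tuples $(\pm O\be_s)_s$ with $O$ orthogonal. For $c\in\cB(1)$ with $\dist(q,\cO)\le\rho_0$, Lemma~\ref{lem:cage} gives
\[
C_0^{-1}a^2\Big(\sum_i(1-\|q_i\|)+\dist(q,\cO)^2\Big)\le\hl(c)^2-\hl(c^0)^2\le\hs(c^0)^2-\hs(c)^2\le1.
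\]
It follows that
\begin{equation}\label{eq:cage}
\dist(q,\cO)=O(\delta^4),\qquad a-\|aq_i\|=O(\delta^4),\qquad\hs(c)\le\hs(c^0).
\end{equation}
By connectedness, \eqref{eq:cage} holds on all of $\cB(1)$.

Since $\cO$ is a compact smooth manifold, the point of $\cO$ nearest to $q$ depends continuously on $c$. Apply the inverse of the corresponding orthogonal map to all centers. This normalization is continuous, fixes $c^0$, and preserves overlaps and stationarity.

In a normalized configuration, let each wall link join an end sphere to the large sphere behind that facet. Let $o_e$ and $n_e$ be the signed overlap and the unit vector of this pair, and keep $G_e$ as the signed distance to the facet. Expanding the distance between the two centers and using \eqref{eq:cage}, we find that for $U\le\delta^{2/3}$,
\[
o_e=-G_e+O(\delta^4),\qquad n_e=\be_s+O(\delta^4).
\]
The small spheres have no other contacts with the large spheres or the container.

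The proofs of Section~\ref{sec:grid} now apply with $\hs$ in place of $h$, for the following reasons.
\begin{itemize}
\item The errors $O(\delta^4)$ are absorbed by those already present in Lemmas~\ref{lem:geom} and~\ref{lem:force}.
\item A line other than a working row still has a link with $o_e<0$, because its slack is at least $\delta^2$.
\item The multipliers are $\lambda=\xi/h$. They satisfy \eqref{eq:bal} at the small spheres, and some link carries a positive force when $\hs>0$.
\item At $c^0$ the large spheres lie behind their facets, so $o_e\le-G_e$ still holds in Lemma~\ref{lem:start}.
\item Wall links may now overlap, so $K+1$ replaces $K-1$ in Lemma~\ref{lem:start}, in $\kappa$, and in H\"older's inequality.
\end{itemize}
Since $\hs\le\hs(c^0)\le\kappa$, properties (S0)--(S3) hold for $\hs$ on the normalized image of $\cB(1)$, which is connected. This is all that Section~\ref{sec:lower} uses, except in the count of arcs.

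For that count, recall that $X_b$ is an affine function of the second coordinate of one normalized center $c_v$. This coordinate equals $c_v^Tq_{+2}+O(\delta^4)$, and the inner product is unchanged by normalization. So $X_b$ is within $\frac18$ of a quadratic polynomial in the original configuration. An arc of degree $D$ then contains at most $2D+1$ of the alternation points. Thus $3SD\ge2^{n+1}-1$, which gives $SD\ge2^{n-1}$.
\end{proof}

\section{Discussion}\label{sec:disc}

The decreases predicted by the subproblems of the Uhler--Wright algorithm sum to at most $h(c^0)$. Within $k$ iterations, therefore, some predicted decrease is at most $h(c^0)/k$. Our results show that this elementary guarantee has no polynomial counterpart for the distance of the objective from its limit. Even when convergence to a global solution is certain, exponentially many iterations can pass before the objective is halved. No step rule or curved search of polynomial degree avoids this, as long as the path stays in $\cB(2^n)$. Likewise, Theorem~\ref{th:pspace} applies to every method that stays in that set and accumulates only at stationary points.

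The bounds are worst-case statements about exponentially fine perturbations, so they do not conflict with the good practical behavior reported in \cite{UW}. They do not apply to methods that jump between components of the sublevel set, for example by random restarts. We have not treated exactly equal radii, spherical containers with $p\ne2$, or the trace measure of overlap used in \cite{UW} for general ellipsoids. We also do not know whether the exponent $N^{1/m}$ can be raised to $N$.

\appendix

\section{A Technical Result for the Large Spheres}

Let $q=(q_{\pm s})_{s=1}^m$ be $2m$ points of the unit ball in $\R^m$. Call two of them \emph{adjacent} unless they are $q_{+s}$ and $q_{-s}$ for some $s$. Define
\[
\mathcal E(q):=\sum_{\{i,j\}\ \mathrm{adjacent}}(\beta-\|q_i-q_j\|)_+^2,
\]
and let $\mathcal E_0$ be the value of $\mathcal E$ on $\cO$. In Section~\ref{sec:ball} we take $\beta=2-K/a$, so that $\hl^2\ge a^2\mathcal E(q)$, with equality at $c^0$.

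\begin{lemma}\label{lem:cage}
There are $\rho_0,C_0>0$, depending only on $m$, such that if $1.9\le\beta\le2$ and $\dist(q,\cO)\le\rho_0$, then
\[
\sum_i(1-\|q_i\|)+\dist(q,\cO)^2\le C_0\,(\mathcal E(q)-\mathcal E_0).
\]
\end{lemma}

\begin{proof}
Near $\cO$, adjacent points are at distance close to $\sqrt2<\beta$. Moving one of them radially outward increases this distance at a rate close to $1/\sqrt2$. Normalizing all the $q_i$ therefore lowers $\mathcal E$ by at least a constant times $\sum_i(1-\|q_i\|)$. It moves $q$ by at most that sum, so it suffices to treat unit vectors.

An adjacent pair with inner product $t$ contributes $\varphi(t)=(\beta-\sqrt{2-2t})^2$, and
\[
0<\varphi'(0)=\sqrt2\,\beta-2,\qquad\varphi''(0)-\varphi'(0)=2-\beta/\sqrt2\ge2-\sqrt2.
\]
Write $q_{\pm s}=z_s\pm w_s$, so that $z_s^Tw_s=0$ and $\|z_s\|^2+\|w_s\|^2=1$. Put
\[
Z:=\sum_s\|z_s\|^2,\qquad W:=\sum_{s<s'}(w_s^Tw_{s'})^2.
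\]
Below, $o(1)$ tends to zero with $\rho_0$, uniformly in $\beta$. Summing over adjacent pairs gives
\begin{align*}
\sum q_i^Tq_j&=4\sum_{s<s'}z_s^Tz_{s'}=2\Big\|\sum_sz_s\Big\|^2-2Z\ge-2Z,\\
\sum(q_i^Tq_j)^2&\ge4\sum_{s,s'}(z_s^Tw_{s'})^2+4W\ge(4-o(1))Z+4W.
\end{align*}
The last step uses that the $w_s$ form a nearly orthonormal basis. By Taylor's theorem,
\[
\mathcal E(q)-\mathcal E_0\ge\big(2\varphi''(0)-2\varphi'(0)-o(1)\big)Z+\big(2\varphi''(0)-o(1)\big)W\ge Z+W
\]
when $\rho_0$ is small. The Gram matrix of the $w_s$ is within $Z+\sqrt{2W}$ of the identity in the Frobenius norm. By polar decomposition, the matrix $[w_1,\dots,w_m]$ is within the same distance of an orthogonal matrix. Hence $\dist(q,\cO)^2$ is at most a constant times $Z+W$.
\end{proof}

\end{document}
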